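# WHEN BETTER DRAFTS NEVER COST MORE: THE PRICE OF SAFE MULTI-TOKEN DRAFTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-token drafter's prediction depends on where the current round began. Under the standard decoder, improving such a drafter can multiply verifier calls by a factor proportional to the proposal cap $K$. We determine how much of this effect an online lossless decoder can remove, for greedy and stochastic targets. First, there is a decoder for which no improvement ever increases expected calls. Its overhead over the standard decoder is $(\frac12+o(1))\log_2K$, which is optimal, and we find the entire asymptotic tradeoff between overhead and permitted harm. Second, at a cost of $\varepsilon$ extra expected calls per response, a decoder can stay within this logarithmic factor of what the standard decoder spends on any weaker drafter. Third, a mixture over recent anchors is within $(1+o(1))\ln K$ of every rule for restarting and verifying fresh drafts, including rules that know the target. Finally, for greedy targets and trees of $B\ge K$ tokens, safety has constant overhead exactly when $B\ge K^{1+\Omega(1)}$. The linear loss comes from always drafting at the newest anchor. The unavoidable loss is logarithmic.

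## 1 INTRODUCTION

Speculative decoding saves target-model calls by checking a block of drafted tokens at once (Leviathan et al., 2023; Chen et al., 2023). With multi-token heads, a prediction depends on its *anchor*, the verified prefix from which the block was drafted. Anonymous (2027) showed that this makes local progress unsafe: with $K$ proposals per call, raising match probabilities can multiply calls by $(K+1)/2$. That work characterizes which drafters are safe under the standard decoder, but its exact test certifies only 370 of 10,752 fitted probability fields. The controllers it studies as alternatives need to know all future match probabilities.

We ask whether a decoder can be safe for every drafter without seeing the future. The obstacle is that a rejection carries information, because its position selects one of about $K$ anchors. A weak drafter may fail exactly where the best next draft begins. Repairing its errors then erases about $\log_2K$ bits per call. We show that a vote among recent anchors recovers these bits at a rate of two per call, and that no decoder verifying one chain can guarantee more. Our contributions are:

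- We determine the price of safety. If improvements may multiply calls by at most $h$, the least possible overhead is $(1+o(1))\max\{1,(\log_2K)/(2h)\}$ (Theorem 1).
- We obtain the optimal guarantee against all weaker drafters for an additive $\varepsilon$ calls per response (Theorem 2). For greedy targets, we give an explicit factor $1+\frac12\log_2\tau$ against clairvoyant restarts, where $\tau$ is their speedup (Theorem 3).
- We prove a logarithmic guarantee against arbitrary lossless verification rules. It also covers updates that worsen some predictions (Theorem 4).
- We determine the price of safety for draft trees and greedy targets (Theorem 5).

For decoder design, the lesson is to keep the drafts of skipped anchors. In verifier calls, exact safety is expensive, while protection against large regressions is almost free.

## 2 Problem: Decoders, Harm and Overhead

**Targets and drafters.** Responses are the leaves of a finite prefix tree over a finite vocabulary $\mathcal V$. A target gives a next-token distribution, or *row*, $P(\cdot\mid x)$ at each nonterminal prefix $x$. Its response is $Y$, of length $M\ge1$. We write $P(w)$ and $P(w\mid x)$ for the unconditional and conditional probabilities of passing through a prefix $w$. The target is *greedy* if its rows are point masses. We omit prefill, which adds one call to every decoder.

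A drafter gives a row $q_a(\cdot\mid x)$ for each anchor $a\ge0$ with $0\le|x|-a<K$. A *draft from anchor $a$ at $x$* extends $x$ by sampling these rows until position $a+K$ or the end of a response. The anchors usable at position $t$ form the window
$$W_t=\{\max(0,t-K),\dots,t\},$$
where anchor $t-K$ has an empty draft. This covers parallel, semi-autoregressive and autoregressive drafters.

**Decoders.** A prefix is *exposed* if it is empty or its parent has been evaluated. One call evaluates an exposed prefix and a chain of at most $K$ tokens after it, returning their target rows. A decoder must output a response with law $P$ after evaluating all its proper prefixes. It is *online* if it learns about the instance only through calls and through drafter rows at exposed anchors. Let $J_D(q)$ be the expected number of calls made by decoder $D$.

The *standard decoder* drafts from the newest anchor and accepts a token $v$ with probability $\min\{1,P(v\mid x)/q_a(v\mid x)\}$. It commits the accepted prefix and one correction or bonus token.

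**Improvements.** The rejection probability of a row is
$$\delta_a(x)=\mathrm{TV}\big(P(\cdot\mid x),q_a(\cdot\mid x)\big).$$
Write $q\preceq q'$ if $\delta'_a(x)\le\delta_a(x)$ for every row with $P(x)>0$. For greedy targets, this is the coordinatewise order of Anonymous (2027).

**The price of safety.** Taking suprema over all targets and drafters, define
$$\operatorname{harm}(D)=\sup_{q\preceq q'}\frac{J_D(q')}{J_D(q)},\qquad \operatorname{overhead}(D)=\sup_q\frac{J_D(q)}{J_{\rm std}(q)}.$$
A decoder is *safe* if its harm is one. Plain autoregressive decoding is safe, with overhead $K+1$. The standard decoder has overhead one and harm at least $(K+1)/2$. Let $\operatorname{Price}_K(h)$ be the infimum of the overhead over online decoders with harm at most $h$. All asymptotics are as $K\to\infty$.

## 3 Safe Decoding and Its Price

*Intuition.* A safe decoder cannot profit from well-placed errors, since an improvement could remove them.

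**Theorem 1 (Sharp price of safety).** *Every online decoder satisfies*
$$\operatorname{harm}(D)\cdot\operatorname{overhead}(D)\ge\tfrac12\log_2K-\tfrac32,$$
*even on binary greedy targets with deterministic parallel drafters. Moreover, uniformly in $h\ge1$,*
$$\operatorname{Price}_K(h)=(1+o(1))\max\Big\{1,\frac{\log_2K}{2h}\Big\}.\tag{1}$$

*Proof sketch.* For the lower bound, each block of the response hides about $\log_2K$ fair bits, and each anchor guesses a different value. A weaker drafter fails exactly at the correct anchor. For the upper bound, we cut the response into phases, each as long as some existing anchor remains accurate. Improvements cannot increase the number of phases, and a vote crosses one phase in about $\frac12\log_2K$ calls. Idle calls then make the cost proportional to the number of phases. Appendices A and C give the proofs.

**Protection without idle calls.** *Intuition.* After each call, a decoder can reconstruct how both the standard rule and the vote would have fared. It can then move toward whichever is cheaper.

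**Theorem 2 (Logarithmic protection for $\varepsilon$ calls).** *For every fixed $\varepsilon>0$, there is an online decoder that advances in every call and satisfies, for all targets and all $q\preceq q'$,*
$$J_D(q')\le\min\Big\{J_{\rm std}(q')+\varepsilon,\ \ \big(\tfrac12+o(1)\big)\log_2K\cdot J_{\rm std}(q)\Big\}.$$
*No online decoder achieves the second bound with a constant below $\frac12$.*

The charge $\varepsilon$ is paid once per response, whatever its length. The decoder needs no knowledge of $q$.

**An explicit bound for greedy targets.** Draw and store one draft at each anchor of a greedy response. A *restart controller* verifies, in each call, the stored draft of an exposed anchor. Let $J_*(q)$ be the least expected cost of such a controller when it foresees the response and all stored drafts. This lower-bounds the costs of the standard decoder and of the full-information posterior controller of Anonymous (2027).

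**Theorem 3 (Online restarts).** *For greedy targets, an online restart controller satisfies, for all $q\preceq q'$,*
$$J_{\rm vote}(q')\le\big(1+\tfrac12\log_2\tau\big)J_*(q),\qquad \tau=M/J_*(q)\le K+1.$$
*Its harm is therefore at most $1+\frac12\log_2(K+1)$. With idle calls it becomes safe, obeys the same displayed bound, and uses at most $M$ expected calls.*

At $K=15$, the vote has harm at most three, against at least eight for the standard decoder. With Theorem 1, this fixes the greedy price of safety at $\frac12\log_2K+O(1)$. Appendix B gives the proof.

## 4 Stronger Verifiers and Wider Calls

### 4.1 Every lossless verification rule

An *anchor decoder* chooses an exposed prefix $x$ and an anchor in $W_{|x|}$ before each call. It then draws a fresh draft and evaluates any initial part of it. It may know $P$ in advance, retry, backtrack, and select its output by any lossless rule. Let $\operatorname{OPT}(q)$ be the infimum of its expected calls. This class includes block verification (Sun et al., 2025) under any restart policy.

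These decoders depend on more than rejection probabilities, so we compare drafters through
$$\chi_a(x)=\sum_vP(v\mid x)\frac{q_a(v\mid x)}{q'_a(v\mid x)},\qquad
\Delta=\max_{y,a}\sum_{a\le t<\min(a+K,|y|)}\ln\max\{1,\chi_a(y_{\le t})\}.$$
Here $0/0=0$, and $y$ ranges over responses of positive probability. We have $\Delta=0$ in each of these cases:

- the target is greedy and $q\preceq q'$;
- each new probability lies between the old probability and the target's, which includes $q'=q$;
- each new row attains a finite minimum of cross entropy over a convex set containing the old row.

*Intuition.* Each call spent inside a good draft multiplies that anchor's weight by about $e$. A weight near $1/K$ can grow this way only about $\ln K$ times.

**Theorem 4 (Comparison with all anchor decoders).** *For $K\ge2$, one online anchor decoder satisfies, for every target and all drafters $q,q'$,*
$$J_{\rm mix}(q')\le\Big(1+\frac1{\ln K}\Big)\Big(\ln(K+1)+\ln(2+\ln K)+2+\Delta\Big)\operatorname{OPT}(q).\tag{2}$$

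Since $\operatorname{OPT}(q)\le J_{\rm mix}(q)$, an update multiplies this decoder's own cost by at most $(1+o(1))(\ln K+\Delta)$. No idle calls or coordinatewise dominance are needed. Appendix D gives the proof.

### 4.2 Draft trees

Now fix a greedy target, and let a call evaluate any tree of at most $B\ge K$ tokens. Each anchor independently drafts such a tree, of depth at most $K$. The standard decoder verifies the newest anchor's tree. An improvement makes each anchor's longest correct branch stochastically longer.

*Intuition.* Spare tokens test several anchors at once.

**Theorem 5 (Price of safety for trees).** *Put $\psi=\ln K/\ln\big((B/K)\ln K\big)$. Uniformly in $B\ge K$, the least overhead of a safe online decoder lies between $(1-o(1))\psi$ and $(1+o(1))\psi+2$. If $B\ge K(K+1)$, it is at most two.*

Branching with no extra tokens thus lowers the price to $(1+o(1))\ln K/\ln\ln K$. Appendices A and E give the proof.

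## 5 Related Work

**Restart dependence.** Anonymous (2027) is the closest work. It introduced the safety question, the linear counterexample and full-information controllers on a greedy path. Zhao & Cai (2026) describe the standard decoder, conditioned on a stochastic output, as a Markov reward process and train drafters on its cost. We use their conditional acceptance probability. Our optimization is over online decoders.

**Verification and draft reuse.** Yin et al. (2024) and Sun et al. (2025) prove optimality of verification rules within stated classes for a given drafter. Lemma 6 is the block verification of Sun et al., rederived for drafts of random length. Our shared-randomness coupling goes back to Kleinberg & Tardos (2002), and Daliri et al. (2024) brought it to speculative decoding. Liu et al. (2026) apply expert algorithms to a pool of drafters, whereas our experts are short-lived anchors of one drafter. Koo et al. (2026) reuse rejected hidden states to improve later drafts.

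**Online learning.** The mistake bound $\frac12\log_2N$ for $N$ experts and its error-tolerant forms are classical (Vovk, 1990; Littlestone & Warmuth, 1994; Cesa-Bianchi et al., 1997; see also Filmus et al., 2023). Lemma 5 adapts the asymmetric update of Sani et al. (2014), and Daniely & Mansour (2019) obtain related guarantees with switching costs. Theorem 4 combines fixed share (Herbster & Warmuth, 1998) with covering duality in the style of Buchbinder & Naor (2009). The condition $\chi\le1$ is the log-optimality inequality of Bell & Cover (1980). Our contribution is the monotone phase count, its lossless online realization, the comparison with arbitrary verifiers, and the matching lower bounds.

**Anomalies and parsing.** More resources can raise costs in paging (Bélády et al., 1969), and monotonicity can sometimes be restored by a general wrapper (Gergatsouli et al., 2020). Theorem 1 prices such a wrapper for decoding. Our phases use the furthest-reach principle of dictionary parsing (Matias & Sahinalp, 1999). The tree argument resembles external-memory tree layout (Alstrup et al., 2002; Demaine et al., 2015).

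## 6 Conclusion

Safety can be supplied by the decoder for every drafter and target, at an optimal overhead of $(\frac12+o(1))\log_2K$. A decoder that only needs a logarithmic guarantee against weaker drafters can have it for an arbitrarily small number of extra expected calls. For greedy targets, polynomially wider trees reduce the price of exact safety to a constant.

## 7 Limitations

We count verifier calls and report no experiments. Our decoders query the drafter at skipped anchors, and that computation is not charged. Drafters that read rejected suffixes are outside the model. Exact safety uses idle calls and serves to locate the optimal tradeoff.

The lower-order terms for stochastic targets in Theorems 1 and 2 decay very slowly. The constant in Theorem 4 is not shown to be sharp: a factor $2\ln2$ separates it from our lower bound. Theorem 5 covers greedy targets only.

---

**Appendix roadmap.** Appendix A proves all lower bounds. The upper bounds follow for greedy targets (B), stochastic targets (C), arbitrary verification rules (D) and trees (E). We use $\log_4=\frac12\log_2$. To *pad* a conditional expected cost $e$ to $T\ge e$, a decoder finishes the response and then makes a random number of idle calls with mean $T-e$.

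## A Informative Errors and the Lower Bounds

The explicit bound in Theorem 1 is trivial for $K<8$. For $K\ge8$, put
$$d=\lfloor\log_2K\rfloor-2,\qquad N=2^d,\qquad g=\lfloor K/(2d)\rfloor,\qquad L=N+dg.$$
Then $g\ge1$ and $L+N\le K$.

**The target.** Responses are binary strings of length $M=mL$. Draw $y$ with independent fair bits at the positions
$$iL+N+jg\qquad(0\le i<m,\ 1\le j\le d),$$
and zeros elsewhere. Call these the bit positions of block $i$. The target follows $y$ greedily and predicts zero at every prefix off this path.

**The stronger drafter.** For $1\le r\le N$, anchor $iL+r$ writes the $d$ binary digits of $r-1$ at the bit positions of block $i$, and zeros elsewhere. All other anchors draft zeros. This drafter $q'$ does not depend on $y$.

**The weaker drafter.** Let $a_i\in\{iL+1,\dots,iL+N\}$ be the anchor that guesses block $i$ correctly, and put $a_{-1}=0$. The draft of $a_{i-1}$ is correct through position $a_i$, which holds a zero and lies at depth less than $L+N\le K$. Obtain $q$ by changing this one prediction to a one, for each $0\le i<m$.

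Then $q\preceq q'$. With $q$, the standard decoder visits $0,a_0,\dots,a_{m-1},M$, so
$$J_{\rm std}(q)=m+1.$$

**Bits learned per call.** Run any online decoder with $q'$. List the bit positions as $z_1<\dots<z_{md}$, and note that their gaps are at least $g$. Call bit $k$ *revealed* once $y_{<z_k}$ has been evaluated. The evaluated set is closed under taking prefixes, so bits are revealed in order. All must be revealed before output.

Suppose exactly $i$ bits are revealed. Every row seen so far is determined by these bits, so the remaining bits are independent and fair given the history. To reveal at least $j+1$ more, with $j\ge1$, the next proposal must contain the $g$ prefixes of $y$ of lengths $z_{i+j},\dots,z_{i+j}+g-1$. None of these is yet exposed.

The $2^j$ values of the next $j$ bits give disjoint sets of such prefixes. A chain contains at most $\omega=1$ of these sets, and a tree of $B$ tokens contains at most $\omega=B/g$. The expected number of bits revealed by the call is therefore at most
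$$\sum_{j\ge0}\min\{1,\omega2^{-j}\}.$$
This equals $2$ for chains and is at most $\log_2\omega+3$ for trees.

**Chains.** Summing over calls shows that the expected number of calls, averaged over $y$, is at least $md/2$. Hence some $y$ satisfies
$$\frac{md}2\le J_D(q')\le\operatorname{harm}(D)\,J_D(q)\le\operatorname{harm}(D)\operatorname{overhead}(D)\,(m+1).$$
Let $m\to\infty$ and use $d>\log_2K-3$. This proves the first claim of Theorem 1. The leftmost inequality also proves the last claim of Theorem 2. One-token responses force overhead at least one, which completes the lower bound in (1).

**Trees.** Since $g\ge K/(4d)$, the same argument bounds the overhead of a safe decoder below by
$$\frac d{\log_2(Bd/K)+5}=(1-o(1))\psi.\qquad\square$$

## B Voting on a Greedy Path

**Lemma 1 (Randomized vote).** *For any finitely supported probability vector $x$, one can draw a symbol from its support so that each symbol $v$ is missed with probability at most $\min\{1,\log_4(1/x_v)\}$.*

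*Proof.* It suffices that $\sum_v(1+\log_4x_v)_+\le1$. If $k$ terms are positive, concavity bounds their sum by $k(1-\log_4k)$. This is one for $k=1,2$, below one for $k=3$, and nonpositive for $k\ge4$. $\square$

### Proof of Theorem 3

**A monotone count.** Let the *reach* $\rho(a)$ be the first position where the stored draft of anchor $a$ is wrong or absent, capped at $M$. Define phase boundaries by
$$t_0=0,\qquad t_{i+1}=\max_{a\le t_i}\rho(a),\qquad G=\min\{i:t_i=M\}.\tag{3}$$
By induction, no restart controller passes $t_i$ in $i$ calls. A clairvoyant controller reaches it, so $J_*(q)=\mathbb EG$.

The reaches are independent, and an improvement makes each stochastically larger. We can therefore couple $q\preceq q'$ so that $G'\le G$.

**The decoder.** At $t_i$, the candidates are the anchors $a\le t_i$ with $\rho(a)>t_i$. The decoder identifies them from the verified prefix. They lie in $(t_{i-1},t_i]$, where $t_{-1}=-1$, so their numbers $N_i$ satisfy $\sum_{i<G}N_i\le M$.

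Each proposal in this phase is built one token at a time. Among candidates agreeing with the verified prefix and the proposal so far, compute the frequencies of the next symbols and apply Lemma 1. An exhausted draft has symbol $\bot$, and drawing $\bot$ ends the proposal. The result is the remainder of a candidate's draft, so the decoder is a restart controller.

**Its cost.** Condition on the stored drafts, and let $n_t$ count the phase's candidates with $\rho(a)>t$. For $t_i<t<t_{i+1}$ we have $n_t\ge1$, and a call ends at $t$ with probability at most $\log_4(n_{t-1}/n_t)$. One further call ends at $t_{i+1}$. The phase therefore costs at most $1+\log_4N_i$ in expectation. By concavity, the response costs at most
$$f(G)=G\big(1+\log_4(M/G)\big).$$

The function $f$ is concave on $[1,M]$, and increasing because $f'\ge1-1/\ln4>0$. Thus
$$J_{\rm vote}(q')\le\mathbb Ef(G')\le\mathbb Ef(G)\le f(J_*(q)).$$
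The harm bound follows from $J_*(q)\le J_{\rm vote}(q)$. Padding to $f(G)$ gives expected cost exactly $\mathbb Ef(G)$. This cannot increase under improvements and is at most $f(M)=M$. $\square$

## C Safety for Stochastic Targets

We place the standard decoder and a vote on one probability space, then show that an online decoder can follow either. Put $\ell=\ln(K+1)$ and, for large $K$,
$$r=\ell^{1/3},\qquad\theta=\ln r,\qquad\beta=1/\theta,\qquad\kappa=\log_4(1+3\beta).$$
Thus $r,\theta\to\infty$ and $\beta,\kappa\to0$.

### C.1 One response and two sets of call boundaries

Each position $t$ receives a *column* with three components.

1. **Darts.** Draw independent uniform points $(v,u)$ in $\mathcal V\times[0,1]$. The *symbol* of a row $\mu$ is the index of the first dart with $u<\mu(v)$. That dart's token has law $\mu$. Let $Y_t$ be the token of the target row. Two rows have the same symbol exactly when the first dart under either is under both. At total variation distance $\delta$, they therefore differ with probability $2\delta/(1+\delta)\le2\delta$.

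2. **A flag.** Let $a(t)$ be the last point of $\mathcal A\cup\{0\}$ before $t$, with $\mathcal A$ built as follows. If $t\le a(t)+K$, set the flag with probability
$$\min\{1,\ q_{a(t)}(Y_t\mid Y_{<t})/P(Y_t\mid Y_{<t})\}.$$
Otherwise leave it unset. Put $t$ in $\mathcal A$ if the flag is unset or $t=M$.

3. **A uniform variable**, independent of the rest, for the vote.

The standard rule emits $v$ by acceptance with probability $\min\{P(v),q(v)\}$, and by correction with probability $(P(v)-q(v))_+$. Hence $(Y,\mathcal A)$ has the law of its output and call ends. In particular, $\mathbb E|\mathcal A|=J_{\rm std}(q)$.

**Phases.** Write $\delta_{a,t}=\delta_a(Y_{<t})$. For $s<M$ and $a\in W_s$, let $\rho_s(a)$ be the least $t>s$ such that
$$t=M,\qquad\text{or}\qquad t=a+K+1,\qquad\text{or}\qquad\sum_{s<u\le t}\delta_{a,u}>r.$$
A phase starting at $s$ ends at $\sigma(s)=\max_{a\in W_s}\rho_s(a)$, where the next phase starts. The first starts at zero. Let $G$ be the number of phases, which is determined by $Y$.

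**Lemma 2 (Monotone phases).** *If $q\preceq q'$, then $G'\le G$ on every response of positive probability. Also $G\le|\mathcal A|+F/r$ for a random variable $F\ge0$ with $\mathbb EF\le J_{\rm std}(q)$.*

*Proof.* We show that $s\le s'<M$ implies $\sigma(s)\le\sigma'(s')$. Let $a$ attain $\sigma(s)$. The claim is immediate if $s'\ge\rho_s(a)$. Otherwise $s'\le a+K$, so $a\in W_{s'}$. Starting later with smaller rejection probabilities gives $\rho'_{s'}(a)\ge\rho_s(a)$. Induction over phases yields $G'\le G$.

Let $F$ sum $\delta_{a(t),t}$ over positions with $t\le a(t)+K$. Its mean is the expected number of standard rejections, which is at most $J_{\rm std}(q)$.

Take consecutive points $b<b'$ of $\mathcal A\cup\{0\}$ and consecutive phase starts $s<s'$ in $[b,b')$. Then $b\in W_s$ and
$$\rho_s(b)\le s'<b'\le\min\{M,b+K+1\}.$$
So the positions in $(s,s']$ contribute more than $r$ to $F$. This charges every phase start except the first in each of the $|\mathcal A|$ intervals. $\square$

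**The vote.** At a phase start $s$, give each anchor in $W_s$ weight one. At position $t$, anchor $a$ predicts the symbol of $q_a(\cdot\mid Y_{<t})$, or $\bot$ if $t>a+K$. Apply Lemma 1 to the weighted frequencies. Then multiply by $\beta$ the weight of every anchor that missed the target's symbol. Let $\mathcal B$ consist of all positions where the vote misses, together with all phase ends.

**Lemma 3 (Cost of a phase).** *There are a constant $\Lambda=(1+o(1))\log_4K$ and nonnegative functions $Z_i$ of the darts such that*
$$\mathbb E\big[|\mathcal B|\ \big|\ \text{darts, flags}\big]\le\Lambda G+\sum_{i=1}^GZ_i,\qquad \mathbb E\sum_{i=1}^GZ_i=\mathbb EG.$$

*Proof.* If the correct symbol has weighted frequency $x$, the total weight is multiplied by $x+\beta(1-x)$. On $[\frac14,1]$ this is at most $x^{1-\kappa}$, because the latter is concave and they agree at both ends. Using monotonicity below $\frac14$, we get, for all $x\in[0,1]$,
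$$(1-\kappa)\min\{1,\log_4(1/x)\}\le-\log_4\big(x+\beta(1-x)\big).$$

Fix a phase starting at $s$. Let $m_a$ count the misses of anchor $a$ at positions $s<t<\rho_s(a)$, and put $m=\max_am_a$. Total weight starts at most $K+1$. Just before position $\sigma(s)$, an anchor attaining $\sigma(s)$ has weight at least $\beta^m$. By Lemma 1 and telescoping, the phase's conditional expected contribution to $|\mathcal B|$ is at most
$$1+\frac{\ell+m\ln(1/\beta)}{(1-\kappa)\ln4}.\tag{4}$$

To control $m$, let $I_{a,t}$ indicate a miss, and define
$$Z^{(a)}=\prod_t\frac{e^{\theta I_{a,t}}}{\mathbb E[e^{\theta I_{a,t}}\mid\text{earlier columns}]}.$$
The product is over $s<t\le\min\{M,a+K\}$ with $\sum_{s<u\le t}\delta_{a,u}\le r$. Whether $t$ is included depends only on $Y_{<t}$, so $Z^{(a)}$ has mean one given the columns through $s$.

The product includes every position counted by $m_a$. Each denominator is at most $\exp(2\delta_{a,t}e^\theta)$, so their product is at most $\exp(2re^\theta)$. If $Z$ is the average of $Z^{(a)}$ over $W_s$, then
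$$\theta m\le2re^\theta+\ln\big((K+1)Z\big)\le2\ell^{2/3}+\ell+Z.$$
Since $\ln(1/\beta)/\theta\to0$ and $\kappa\to0$, expression (4) is at most $\Lambda+Z$, with $\Lambda=(1+o(1))\log_4K$.

Let $Z_i$ be this variable for phase $i$. Phase starts are stopping times, so $\mathbb E[Z_i\mathbf 1_{i\le G}]=\Pr(i\le G)$. Summing over $i$ finishes the proof. $\square$

### C.2 Following either set online

**Lemma 4 (Lossless realization).** *Given the columns through $t<M$, one online call can generate the columns through the next point of $\mathcal A$ or, at the decoder's choice, through the next point of $\mathcal B$. The law of the columns does not depend on these choices.*

*Proof.* To follow $\mathcal A$, draft from anchor $a(t+1)$ at $Y_{\le t}$ and apply the standard rule. This generates tokens and flags with the required law until the next point of $\mathcal A$. Using the returned target rows, draw each position's darts from their conditional law given its token. Draw the vote uniforms independently.

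To follow $\mathcal B$, let $s\le t$ be the latest phase start. Draw fresh darts and vote uniforms for positions $t+1,\dots,s+K+1$. Build a proposal by assuming that each vote is correct. A voted symbol determines a token, the weight update and the next drafter rows, so this needs no target rows. Stop at $\bot$ or at a complete response. Every anchor predicts $\bot$ at $s+K+1$, so the proposal has at most $K$ tokens.

After the call, scan forward using the target rows. Up to the first miss, the assumed history is the true history. The rows also identify the phase end. Stop at the first point of $\mathcal B$, discard all later darts, and draw the flags of the committed positions.

In both cases, each new column has the law specified in Section C.1, given the earlier columns and the choices made so far. Only finitely many darts need to be drawn, almost surely. $\square$

**Lemma 5 (Switching).** *For $0<\eta<1$ and $\varepsilon>0$, an online choice rule has expected cost, given all columns, at most*
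$$\min\Big\{|\mathcal A|+\varepsilon,\ \ \frac{1+\eta}{1-\eta}|\mathcal B|+\frac2\eta\ln\Big(1+\frac1{\eta\varepsilon}\Big)\Big\}.$$

*Proof.* Start with $w=\eta\varepsilon$. Multiply $w$ by $1+\eta$ at each point of $\mathcal A\setminus\mathcal B$, and by $1-\eta$ at each point of $\mathcal B\setminus\mathcal A$. Draw one uniform $U$ for the whole response, and follow $\mathcal B$ exactly when $U<x:=w/(1+w)$. By Lemma 4, $U$ is independent of the columns.

Strictly inside a call that follows $\mathcal A$, the weight can only fall. Strictly inside a call that follows $\mathcal B$, it can only rise. So the choice never changes within a call. With $x$ evaluated before each update, the expected cost is
$$|\mathcal A\cap\mathcal B|+\sum_{\mathcal A\setminus\mathcal B}(1-x)+\sum_{\mathcal B\setminus\mathcal A}x.\tag{5}$$

The two updates multiply $1+w$ by $1+\eta x$ and $1-\eta x$, respectively. Since $\ln(1+w)$ remains nonnegative and $\ln(1+z)\le z$,
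$$\sum_{\mathcal B\setminus\mathcal A}x\le\sum_{\mathcal A\setminus\mathcal B}x+\varepsilon.$$
They multiply $1+1/w$ by $1-\frac{\eta(1-x)}{1+\eta}$ and $1+\frac{\eta(1-x)}{1-\eta}$. The same reasoning gives
$$\sum_{\mathcal A\setminus\mathcal B}(1-x)\le\frac{1+\eta}{1-\eta}\sum_{\mathcal B\setminus\mathcal A}(1-x)+\frac{1+\eta}\eta\ln\Big(1+\frac1{\eta\varepsilon}\Big).$$
Substitute each inequality into (5). $\square$

### C.3 Proofs of the upper bounds in Theorems 1 and 2

Take $\eta=\ell^{-1/2}$, with $\varepsilon$ either fixed or equal to $1/\ell$. The logarithmic term in Lemma 5 is then $o(\ell)$. Let $e$ be the decoder's expected cost given darts and flags. Since $G\ge1$, Lemmas 3 and 5 give, for some $\Lambda_1=(1+o(1))\log_4K$,
$$e\le|\mathcal A|+\varepsilon,\qquad e\le T:=\Lambda_1G+2\sum_{i=1}^GZ_i,\qquad\mathbb ET=(\Lambda_1+2)\,\mathbb EG.$$
The law of $Y$ does not depend on the drafter. For $q\preceq q'$, Lemma 2 therefore yields
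$$\mathbb ET(q')\le\mathbb ET(q)\le(\Lambda_1+2)(1+1/r)\,J_{\rm std}(q).$$
This proves Theorem 2.

For Theorem 1, take $\varepsilon=1/\ell$. At the end of the response, the decoder can compute $e$ and $T$ from the rows, symbols and flags it has seen. Pad to $\max\{e,T/h\}$, which lies between $T/h$ and $T$. Then
$$J_D(q')\le\mathbb ET(q')\le\mathbb ET(q)\le h\,J_D(q),$$
so the harm is at most $h$. By Lemma 2 and $|\mathcal A|\ge1$,
$$\max\{e,T/h\}\le\max\{1+\varepsilon,\Lambda_1/h\}\,|\mathcal A|+\frac1h\Big(\frac{\Lambda_1F}r+2\sum_iZ_i\Big).$$
The last term has mean $o(\ell)J_{\rm std}(q)/h$, where $o(\ell)$ depends only on $K$. This proves the upper bound in (1), uniformly in $h$. $\square$

## D A Mixture Against Every Anchor Decoder

For nonterminal $w$, let $Q_a(w\mid x)$ be the probability that a draft from anchor $a$ at $x$ passes through $w$. Thus $Q_a(x\mid x)=1$. Terminal prefixes need no evaluation, so we drop a drafted token that would end the response and set $Q_a(w\mid x)=0$ for terminal $w$. Define $Q'_a$ likewise. Put
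$$\gamma=\frac1{2+\ln K},\qquad\zeta=-\ln(1-\gamma)\le\frac1{1+\ln K}.$$

**The decoder.** At the committed prefix $x$, keep a probability vector $\pi$ on $W_{|x|}$. Draw $a\sim\pi$ and draft from $q'_a$. The draft passes through $w$ with probability
$$R(w)=\sum_a\pi_aQ'_a(w\mid x).$$
Verify it by Lemma 6, committing a prefix $w$. If $R(w)>0$, put $\bar\pi_a=\pi_aQ'_a(w\mid x)/R(w)$, which is supported on $W_{|w|}$. Otherwise let $\bar\pi$ be the point mass at $|w|$. The next weights are
$$(1-\gamma)\bar\pi+\gamma\,\mathrm{Unif}(W_{|w|}).$$
Every anchor in the window thus has weight at least $\gamma/(K+1)$.

**Lemma 6 (Block verification; Sun et al., 2025).** *One call can commit a prefix with the following law: draw $Y\sim P(\cdot\mid x)$ and an independent uniform $U$, and take the shortest prefix $w$ of $Y$ extending $x$ with $R(w)<U\,P(w\mid x)$.*

*Proof.* Let $s(u)$ be the minimum of $R(u')/P(u'\mid x)$ over prefixes $u'$ from $x$ to $u$. For $R(u)>0$, put
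$$R(v\mid u)=\frac{R(uv)}{R(u)},\qquad b(u)=\frac{P(u\mid x)s(u)}{R(u)},$$
with $b(u)=0$ if $P(u\mid x)=0$. Then $b(x)=1$ and $b(uv)=\min\{1,b(u)P(v\mid u)/R(v\mid u)\}$. Define residuals
$$g(u,v)=\big(b(u)P(v\mid u)-R(v\mid u)\big)_+,\qquad g(u)=\sum_vg(u,v).$$
Scan the draft backward from its end to $x$. At $u$, stop with probability $g(u)/(g(u)+1-b(u))$, reading $0/0$ as zero. On stopping, commit $uv$ with $v$ drawn proportionally to $g(u,v)$.

We claim that, given that the draft passes through $u$, the scan stops at $u$ or deeper with probability $b(u)$. By backward induction, it stops strictly deeper with probability
$$\sum_vR(v\mid u)b(uv)=\sum_v\min\{R(v\mid u),\,b(u)P(v\mid u)\}=b(u)-g(u).$$
It therefore reaches $u$ with probability $1-b(u)+g(u)$ and commits $uv$ with probability $g(u,v)$. This proves the claim, and $b(x)=1$ shows that the scan always stops.

The unconditional probability of committing $uv$ is
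$$R(u)g(u,v)=P(uv\mid x)\big(s(u)-s(uv)\big).$$
This is the probability that $Y$ passes through $uv$ and $s(uv)<U\le s(u)$. $\square$

The prefix in Lemma 6 is a stopping time for $Y$. By induction, a whole run is described by one response $Y\sim P$ and independent uniforms, one per call. In particular, the decoder is lossless.

For nonterminal $w$ with $P(w)>0$, whether a call starts at $w$ on a response through $w$ depends only on $w$ and the uniforms. Let $\nu(w)$ be the probability that one does, and put $\nu=0$ elsewhere. Then
$$J_{\rm mix}(q')=\sum_wP(w)\nu(w).\tag{6}$$

**Lemma 7 (Few calls inside any old draft).** *Suppose $\Delta<\infty$. For every nonterminal $x$ and every $a\in W_{|x|}$,*
$$\sum_wQ_a(w\mid x)\nu(w)\le C:=\frac{\ln((K+1)/\gamma)+\Delta+2}{1-\zeta}.$$

*Proof.* We may assume $P(x)>0$. Draw a draft from the old drafter $q_a$ at $x$, independently of the uniforms. Keep its initial part of positive target probability. Since $\Delta<\infty$, the probabilities $Q'_a$ are positive along this part. The sum in the lemma is the expected number $n$ of call starts on it.

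When $n\ge1$, list these starts as $w_1,\dots,w_n$, and relabel the uniforms from $w_1$ onward as $U_1,U_2,\dots$. For $i<n$, Lemma 6 and the update rule give
$$\pi_a(w_{i+1})\ge(1-\gamma)\,\pi_a(w_i)\,\frac{Q'_a(w_{i+1}\mid w_i)}{U_i\,P(w_{i+1}\mid w_i)}.$$
Let $S\ge1$ be the maximum of $P(w\mid w_1)/Q'_a(w\mid w_1)$ along the kept draft from $w_1$ onward. The weight of $a$ starts at least $\gamma/(K+1)$ and never exceeds one. Hence, for every $k<n$,
$$\sum_{i=1}^k(-\ln U_i-\zeta)\le H:=\ln\frac{K+1}\gamma+\ln S.$$

Condition on the draft and the uniforms used before $w_1$. This fixes $H$, while the $-\ln U_i$ remain independent exponentials of mean one. The count $n$ is at most the first time their walk, with $\zeta$ subtracted at each step, exceeds $H$. By memorylessness its overshoot has mean one. Wald's identity bounds the conditional mean of $n$ by $(H+1)/(1-\zeta)$.

It remains to bound $S$. Given the uniforms, $w_1$ is a stopping time for the draft. From then on, consider
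$$\frac{P(w\mid w_1)}{Q'_a(w\mid w_1)}\prod_u\frac1{\max\{1,\chi_a(u)\}},$$
where $u$ runs from $w_1$ to the parent of $w$. Set this process to zero once the kept draft ends. The next token is drawn from $q_a$, so the definition of $\chi_a$ makes it a nonnegative supermartingale starting at one.

Ville's maximal inequality gives $\Pr(\ln S>\Delta+z\mid n\ge1)\le e^{-z}$ for $z\ge0$. Thus $\mathbb E[\ln S\mid n\ge1]\le\Delta+1$, which proves the lemma. $\square$

*Proof of Theorem 4.* Fix any anchor decoder $D$ using $q$, and let $c(x,a)$ be its expected number of calls with prefix $x$ and anchor $a$. A nonterminal $w$ is a prefix of its output with probability $P(w)$, and must then have been evaluated. Each draft is drawn after $(x,a)$ is chosen, so a union bound gives
$$P(w)\le\sum_{x,a}c(x,a)Q_a(w\mid x).$$
Substituting into (6) and applying Lemma 7,
$$J_{\rm mix}(q')\le\sum_{x,a}c(x,a)\sum_wQ_a(w\mid x)\nu(w)\le C\,J_D(q).$$
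Finally, $1/(1-\zeta)\le1+1/\ln K$, which gives (2). $\square$

**The three cases with $\Delta=0$.** For a greedy row with token $v$, we have $\chi=q(v)/q'(v)\le1$. If $q'(v)$ lies between $P(v)$ and $q(v)$, then
$$P(v)q(v)/q'(v)\le P(v)+q(v)-q'(v),$$
and summing gives $\chi\le1$. At a cross-entropy minimizer $q'$, the derivative toward $q$ equals $1-\chi$ and is nonnegative.

## E Safe Tree Decoding

Let $\rho(a)$ be the first position where the response leaves anchor $a$'s tree, capped at $M$. Define phases by (3). As in Appendix B, $\mathbb EG\le J_{\rm std}(q)$, and $\mathbb EG$ cannot increase under improvements. It suffices to cross each phase in at most $C$ calls. Padding to $CG$ then gives a safe decoder with overhead at most $C$.

At a phase start, let $\mathcal T$ be the union of the candidates' trees below the verified prefix, including that prefix as its root. It has depth at most $K$ and at most $(K+1)(B+1)$ nodes. The phase ends when the response leaves $\mathcal T$ or terminates.

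Let $n(u)$ count the nodes of the subtree of $\mathcal T$ rooted at $u$, and fix $\lambda>1$. At the current prefix $x$, proceed as follows.

- If $n(x)\le B+1$, verify the whole subtree. This ends the phase.
- Otherwise, verify every descendant $u$ within depth $\lfloor B/\lambda\rfloor$ of $x$ that has $n(u)>n(x)/\lambda$. These nodes form a tree with fewer than $\lambda$ nodes per level, so they fit the budget.

In either case, commit the response through its first prefix outside the verified tree, or through its end. A call that does not end the phase either divides $n(x)$ by at least $\lambda$, or advances more than $B/\lambda$ positions inside $\mathcal T$. There are at most $1+\log_\lambda(K+1)$ calls of the first kind and $K\lambda/B$ of the second. Including the final call, we may take
$$C=2+\log_\lambda(K+1)+K\lambda/B.$$
Put $z=(B/K)\ln K$ and $\lambda=z/(\ln z)^2$. Since $z\ge\ln K\to\infty$, this gives $C=2+(1+o(1))\psi$, uniformly in $B\ge K$.

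If $B\ge K(K+1)$, take $\lambda=K+1$ instead. The depth limit is then inactive, so the first call either ends the phase or leaves at most $B+1$ nodes. Two calls suffice. $\square$
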